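# A Short Proof of the Barth–Manteuffel Theorem on B-normal(ℓ, m) Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the adjoint of a matrix $A$ is $p(A)q(A)^{-1}$, where $p$ and $q$ are coprime and $n=\max(\deg p,\deg q)\ge 2$. Barth and Manteuffel showed that the minimal polynomial of $A$ has degree at most $n^2+1$, and at most $n^2$ in specified cases. They also identified the exceptions with $n=1$. We prove all six cases of their theorem by one short argument. Taking the adjoint of the defining relation gives an annihilating polynomial, and the rational root test shows that it is nonzero. No eigenvalues and no facts about rational maps are needed. For coprime $p,q$ and $n\ge2$, the argument also gives the bound $n^2+1+(n+1)t$ when the relation holds up to a matrix of rank $t$. We include a dimension count for their sufficient conditions for $(\ell,m)$ recursions, which, like the original, does not exclude breakdown.

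## 1 Introduction

### 1.1 Motivation

Let $B$ be Hermitian positive definite. To solve $A\underline x=\underline b$, a conjugate gradient method builds $B$-orthogonal direction vectors $\underline p_0,\underline p_1,\dots$ that span successive Krylov subspaces. Its cost depends on how many old vectors are needed to form a new one. Faber and Manteuffel [3] determined when it suffices to orthogonalize $A\underline p_i$ against a few recent vectors. Gragg [4] and Jagels and Reichel [5] found short recursions of a different kind for unitary and shifted unitary matrices.

To cover both kinds, Barth and Manteuffel [1] introduced the $(\ell,m)$ recursion

$$
\underline p_{i+1}=\sum_{j=i-m}^{i}\beta_{i,j}A\underline p_j-\sum_{j=i-\ell}^{i}\sigma_{i,j}\underline p_j . \tag{1}
$$

Barring breakdown, it is available when the $B$-adjoint $A^\dagger$ satisfies

$$
A^\dagger q(A)=p(A),\qquad \deg p=\ell,\quad \deg q=m. \tag{2}
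$$

Their main theorem [1, Theorem 4.1] classifies these matrices when $p$ and $q$ are coprime. Apart from shifted multiples of self-adjoint and unitary matrices, the degree of the minimal polynomial is bounded in terms of $\ell$ and $m$. Our purpose is to give a simpler proof of that theorem.

Section 2 describes the earlier proofs. Section 3 contains the new one. Section 4 proves the other theorem of [1], on the existence of recursions, and extends the degree bound to low rank perturbations. Section 5 summarizes. None of our proofs relies on a result from the references.

### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $X^\dagger$ | The $B$-adjoint $B^{-1}X^*B$. It is conjugate linear in $X$, with $X^{\dagger\dagger}=X$ and $(XY)^\dagger=Y^\dagger X^\dagger$. |
| $\perp_B$ | Orthogonality in the inner product $\langle B\cdot,\cdot\rangle$. |
| $d(A)$ | Degree of the minimal polynomial of $A$. |
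| $n$ | $\max(\deg p,\deg q)$, for nonzero polynomials $p,q$. |
| $a_k,\ b_k$ | Coefficients of $p=\sum_{k=0}^n a_kz^k$ and $q=\sum_{k=0}^n b_kz^k$, padded with zeros. |
| $\mathcal K_j$ | $\{f(A)\underline p_0:\deg f<j\}$, with $\mathcal K_j=\{\underline 0\}$ for $j\le0$. |
| $d(\underline p_0,A)$ | $\max_j\dim\mathcal K_j$, which is at most $d(A)$. |

## 2 Earlier proofs

### 2.1 The argument of Barth and Manteuffel

Put $r=p/q$, and let $\bar r$ be obtained by conjugating its coefficients. Each eigenvalue of $A$ satisfies $\bar\lambda=r(\lambda)$, and hence $\lambda=\bar r(r(\lambda))$. The polynomial case goes back to [3]. Barth and Manteuffel clear denominators and then show that the resulting polynomial is nonzero, separately in six cases and several subcases. They use leading terms, evaluation at roots of $p$ or $q$, and a shift of $A$.

### 2.2 Fixed points of rational maps

The shortest earlier route that we know comes from a remark in the introduction of Khavinson and Neumann [6]: the map $\bar r\circ r$ has degree $n^2$. (The count $n^2+1$ appears for gravitational lenses in Witt [10].) A proof of the theorem along this route has three ingredients:

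1. the spectral theorem, which turns $d(A)$ into a count of solutions of $\bar z=r(z)$;
2. multiplicativity of the degree of rational maps under composition, which shows that $\bar r\circ r$ is not the identity;
3. a count of fixed points on the Riemann sphere, with a check of whether $\infty$ is one of them.

Deeper tools give better bounds. For $n\ge2$, Khavinson and Neumann proved by complex dynamics that $\bar z=r(z)$ has at most $5n-5$ solutions, and Liesen [7] applied this to adjoints of matrices. Luce, Sète and Liesen [8] obtained $5n-6$ when $\ell>m$. Lundberg, Rosen and Zhang [9] recently recovered $5n-5$ from the Kronheimer–Mrowka theorem. We do not reprove these linear bounds.

The polynomial $F$ used below is not new. It is the one in [1, (22) and (23)], written as a single formula. What changes is how its two essential properties are proved. We obtain $F(A)=0$ directly from (2), and $F\ne0$ from Euclid's lemma applied to the first and last terms. This removes the six separate arguments of [1] and all three ingredients above.

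## 3 B-normal(ℓ, m) matrices

### 3.1 The degree of the minimal polynomial

DEFINITION 3.1 ([1]). *A matrix $A$ is $B$-normal$(\ell,m)$ if it commutes with $A^\dagger$ and satisfies (2) for some polynomials $p$ and $q$.*

The hypothesis of [1, Theorem 4.1] is that $A^\dagger=p(A)q(A)^{-1}$ with the least possible degrees. A common factor of $p$ and $q$ would be invertible at $A$ and could be cancelled, so $p$ and $q$ are coprime. The following statement therefore contains that theorem.

THEOREM 3.1. *Let $A$ be $B$-normal$(\ell,m)$, with $p$ and $q$ in (2) coprime.*

1. *If $\ell>m+1$, then $d(A)\le\ell^2$.*
2. *If $\ell=m+1$, then $d(A)\le\ell^2$ or $(\ell,m)=(1,0)$.*
3. *If $\ell<m$ and $b_0\ne0$, then $d(A)\le m^2+1$.*
4. *If $\ell<m-1$ and $b_0=0$, then $d(A)\le m^2$.*
5. *If $\ell=m-1$ and $b_0=0$, then $d(A)\le m^2$ or $(\ell,m)=(0,1)$.*
6. *If $\ell=m$, then $d(A)\le m^2+1$ or $(\ell,m)=(1,1)$.*

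*Proof.* Set $c_k(z)=\bar b_kz-\bar a_k$ and

$$
F=c_0\,q^n+c_1\,p\,q^{n-1}+\dots+c_n\,p^n. \tag{3}
$$

*Step 1: $F(A)=0$.* The adjoint of (2) is $\sum_{k=0}^n(A^\dagger)^kc_k(A)=0$. Multiply on the right by $q(A)^n$. Polynomials in $A$ commute, so in the $k$th term we can replace $A^\dagger q(A)$ by $p(A)$ a total of $k$ times. The result is $F(A)=0$.

*Step 2: $F\ne0$ if $n\ge2$.* Suppose that $F=0$. By (3), $p\mid c_0q^n$ and $q\mid c_np^n$. Coprimality gives

$$
p\mid c_0\qquad\text{and}\qquad q\mid c_n .
$$

Now $c_0\neq0$ because $p$ and $q$ do not both vanish at $0$, and $c_n\ne0$ by the definition of $n$. Both have degree at most one, so $n\le1$.

*Step 3: the degree.* We have $\deg F\le n^2+1$, and the coefficient of $z^{n^2+1}$ is

$$
\kappa=\sum_{k=0}^n\bar b_k\,a_n^k\,b_n^{\,n-k}.
$$

If $\ell>m$, then $b_n=0$ and $\kappa=0$. If $\ell<m$, then $a_n=0$ and $\kappa=\bar b_0b_n^n$, which vanishes exactly when $b_0=0$. Since $d(A)\le\deg F$ for $F\ne0$, all six bounds hold whenever $F\neq0$, and in particular for $n\ge2$.

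For $n\le1$, only two situations are not listed as exceptions. If $n=0$, then $F=c_0\ne0$. If $(\ell,m)=(0,1)$ and $b_0\ne0$, then $\kappa\ne0$. ∎

REMARK 3.1. Step 2 is the classical rational root test over $\mathbb C[z]$, applied to the root $w=p/q$ of $\sum_k c_k(z)w^k$.

### 3.2 The exceptional cases

In the course of their proof, Barth and Manteuffel describe the three exceptional families. These descriptions can also be read from $F$.

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, suppose that the inequality in case 2, 5 or 6 fails. Then $A=\rho M+\xi I$ for scalars $\rho,\xi$, where $M^\dagger=M$ in case 2 and $M^\dagger M=I$ in cases 5 and 6. In case 5 one can take $\xi=0$.*

*Proof.* Scale $p$ and $q$ so that $q$ is monic. By the proof above, $n=1$ and $F=0$. Also $d(A)>1$, so $A$ is not scalar.

If $m=0$, the coefficient of $z$ in $F$ is $1-|a_1|^2$. Hence $a_1=\omega^2$ with $|\omega|=1$. The $B$-self-adjoint matrix $M=\omega A+\bar\omega A^\dagger$ then equals $2\omega A+\bar\omega a_0I$.

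If $m=1$, then $0=\kappa=\bar b_0+a_1$, and so

$$
(A+b_0I)^\dagger(A+b_0I)=p(A)+\bar b_0q(A)=(a_0+|b_0|^2)I .
$$

Since $A+b_0I\ne0$, the scalar on the right is $\rho^2$ for some $\rho>0$. Take $M=(A+b_0I)/\rho$ and $\xi=-b_0$. ∎

REMARK 3.2. The proof of Theorem 3.1 does not use the positivity of $B$. The theorem therefore holds for every nonsingular Hermitian $B$, although $A$ then need not be diagonalizable.

In this generality the bound $\ell^2$ is attained for every $\ell\ge2$. Let $A$ be diagonal, with the $\ell^2$ roots of $z^{\ell^2}=z$ as entries. Let $B$ be the permutation matrix of the involution $\lambda\mapsto\bar\lambda^{\ell}$ of these roots. Then $A^\dagger=A^\ell$ and $d(A)=\ell^2$.

## 4 Single (ℓ, m) recursions

### 4.1 Sufficient conditions

In (1), put $\underline u=\sum_j\beta_{i,j}\underline p_j$, omitting negative indices. The range of summation says that $\underline u\in\mathcal K_{i+1}$ and $\underline u\perp_B\mathcal K_{i-m}$. The second sum has the stated length when $A\underline u\perp_B\mathcal K_{i-\ell}$.

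DEFINITION 4.1. *We write $A\in\mathcal{CG}_B(\ell,m)$ if, for every $\underline p_0$ and every $0\le i\le d(\underline p_0,A)-2$, there is a nonzero $\underline u\in\mathcal K_{i+1}$ with*

$$
\underline u\perp_B\mathcal K_{i-m},\qquad A\underline u\perp_B\mathcal K_{i-\ell}. \tag{4}
$$

This is [1, Definition 4.1] with two adjustments. First, we state explicitly that the coefficients are not all zero, as [1, Remarks 4.1 and 4.2] intend. Second, we omit the index $i=d(\underline p_0,A)-1$, at which no direction vector remains to be computed.

The omission is necessary for part (a) below. For $\ell=m=0$, $B=I$, $A=\operatorname{diag}(1,2)$ and $\underline p_0=(1,1)^T$, no nonzero vector satisfies (4) at $i=1$. Part (b) holds at the last index as well.

THEOREM 4.1 ([1, Theorem 4.2]). *Each of the following implies $A\in\mathcal{CG}_B(\ell,m)$:*

*(a) $d(A)\le\ell+m+2$;*

*(b) there are polynomials $p,q$ of degrees $\ell',m'$, with $\ell-\ell'\ge m-m'\ge0$, such that $Q=A^\dagger q(A)-p(A)$ has rank at most $m-m'$.*

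*Proof.* Condition (4) says that $\underline u$ is $B$-orthogonal to

$$
\mathcal V=\mathcal K_{i-m}+A^\dagger\mathcal K_{i-\ell}.
$$

Since $\dim\mathcal K_{i+1}=i+1$, it suffices to show that $\dim\mathcal V\le i$. If $i\le\ell+m$, then

$$
\dim\mathcal V\le\max(i-m,0)+\max(i-\ell,0)\le i .
$$

This proves (a).

Now assume (b) and $i>\ell+m$. Division by $q$ gives $\mathcal K_{i-\ell}\subseteq q(A)\mathcal K_{i-\ell-m'}+\mathcal K_{m'}$. Apply $A^\dagger$, and use $A^\dagger q(A)=p(A)+Q$ and $i-\ell-m'+\ell'\le i-m$. We obtain

$$
\mathcal V\subseteq\mathcal K_{i-m}+\operatorname{Range}(Q)+A^\dagger\mathcal K_{m'} .
$$

The right side has dimension at most $(i-m)+(m-m')+m'=i$. ∎

REMARK 4.1. The division by $q$ is the idea of [1]. We have only recast it as a dimension count. The case $Q=0$, $\ell'=\ell$, $m'=m$ gives [1, Lemma 4.1]. As in [1], the conclusion does not guarantee $\beta_{i,i}\ne0$, so the recursion may break down.

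### 4.2 Low rank perturbations

The matrices in Theorem 4.1(b) need not be $B$-normal, so the eigenvalue arguments of Section 2 do not apply to them as they stand. The argument of Section 3 does. This class is studied algorithmically by Beckermann, Mertens and Vandebril [2]. We are not aware of an earlier statement of the following bound.

THEOREM 4.2. *Let $p,q$ be coprime with $n\ge2$, and let $Q=A^\dagger q(A)-p(A)$ have rank $t$. Then*

$$
d(A)\le n^2+1+(n+1)t .
$$

*Proof.* Steps 2 and 3 in the proof of Theorem 3.1 show, from $p$ and $q$ alone, that $F\ne0$ and $\deg F\le n^2+1$. Step 1 now starts from

$$
\sum_{k=0}^n(A^\dagger)^kc_k(A)\,q(A)^n=Q^\dagger q(A)^n .
$$

Each replacement of $A^\dagger q(A)$ by $p(A)$ changes the left side by a matrix $(A^\dagger)^jQ\,g(A)$, where $0\le j<n$ and $g$ is a polynomial. Consequently

$$
\operatorname{Range}(F(A))\subseteq\operatorname{Range}(Q^\dagger)+\sum_{j=0}^{n-1}(A^\dagger)^j\operatorname{Range}(Q).
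$$

Thus $\operatorname{Range}(F(A))$ is an $A$-invariant subspace of dimension at most $(n+1)t$. Let $h$ be the minimal polynomial of $A$ on this subspace, with $h=1$ if the subspace is zero. Then $\deg h\le(n+1)t$ and $h(A)F(A)=0$. ∎

## 5 Conclusion

The classification of Barth and Manteuffel follows from taking one adjoint, applying Euclid's lemma, and reading off one coefficient. Because the proof uses a matrix identity in place of the spectrum, it also gives degree bounds for nonsingular indefinite $B$ and, for coprime $p,q$ with $n\ge2$, for low rank perturbations.

For positive definite $B$ and $t=0$, the bound can be made linear in $n$ by the deeper results of [6, 7]. We do not know whether the term $n^2+1$ in Theorem 4.2 can be made linear when $t>0$.
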